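# An Asymptotically Exact Average Risk for Exponential Families with an Arbitrary Bounded Basis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A density is estimated from $n$ observations in an exponential family spanned by $m$ bounded, linearly independent functions. Nothing else is assumed about the basis, the base distribution, or the size of the parameters. When the risk is averaged uniformly over the mean parameter, the smallest squared Hellinger risk is shown to be $(1+o(1))\,m/(4n)$ as $n/m\to\infty$, uniformly over all such families. The multinomial family shows that the condition $n/m\to\infty$ cannot be dropped. If also $m\to\infty$, the same value is attained, and cannot be improved, at all but a vanishing fraction of the mean parameters. The proof rests on a sharp inequality by which every bounded basis is localized on average. Under the stronger conditions $m\to\infty$ and $m^2\log n/n\to0$, maximum likelihood is efficient and Akaike's correction is valid, in probability, for most members of every such family.**

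***Index Terms*—AIC, asymptotic efficiency, density estimation, exponential families, Hellinger distance, model dimension.**

## I. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ with respect to a probability measure $\mu$. A standard way to model $f$ is to expand its logarithm in basis functions $\varphi=(\varphi_1,\dots,\varphi_m)$, which gives the exponential family

$$f(x,\theta)=\exp\{\theta\cdot\varphi(x)-\psi(\theta)\},\qquad \theta\in R^m. \tag{1}$$

Log-polynomial and log-spline models are of this form, as are all log-linear models on finite sets. We measure accuracy by $d_H^2(f,\hat f)=\int(\sqrt f-\sqrt{\hat f})^2d\mu$ and by the relative entropy $D(f\|\hat f)$.

Model selection criteria rest on the premise that the cost of fitting a model is determined by its dimension. For a fixed family and a fixed density, the cost as $n\to\infty$ is $m/(2n)$ in relative entropy and $m/(4n)$ in squared Hellinger distance. Akaike [2] derived AIC from this calculation. The criteria are applied, however, to models whose dimension grows with $n$ and whose members may be nearly degenerate. We ask whether the classical value is still the right one in that case.

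Earlier answers depend on the basis. Barron and Sheu [7] obtain the order $m/n$ for bounded log densities. Their growth condition on $m$ involves the largest ratio of the sup-norm to the $L_2$-norm on the span of the basis. Yang and Barron [26] bound the risk of penalized likelihood by an index of resolvability with estimation term $\lambda m/n$. Their coefficient $\lambda$ grows with the sup-norm of the log density and, unless the basis is localized, with the logarithm of the same ratio. Related bounds are in [6]. Classical expansions in growing dimension are given by Portnoy [20], Ghosal [15], and Spokoiny [22], under moment conditions in a neighborhood of the true parameter.

Without such conditions, the available results concern orders of magnitude. The $\rho$-estimators of Baraud, Birgé, and Sart [4], [5] have squared Hellinger risk $O((m/n)\log(en/m))$ in every family (1) when $n\ge m$. See Compton and Li [12] for a minimum-distance approach. Matching upper and lower bounds are known for particular families, including the order in total variation for Ising models [13] and exact constants for multinomials [17]. Classical behavior cannot be taken for granted at every parameter value. In logistic regression, for example, the worst-case log-likelihood ratio has order $m\log(en/m)$ when $n\ge m\ge3$ [10].

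We show that the classical value, with its constant, is correct on average in every family with a bounded basis. The mean parameter $\beta=\int\varphi f\,d\mu$ ranges over a bounded convex set. The uniform distribution on this set does not depend on which basis is used to write the family, and for the multinomial it is Laplace's prior. If $r_n$ is the smallest squared Hellinger risk averaged over this distribution, then

$$r_n=\frac m{4n}(1+o(1))\qquad\text{as } n/m\to\infty, \tag{2}$$

with an error bound that depends on $m/n$ alone. To our knowledge, neither half of (2) was previously known in this generality. When $m$ is large, (2) becomes a statement about most individual densities. Its lower half is then a finite-sample counterpart of the theorems of Le Cam [18] and Rissanen [21] that superefficiency is rare.

The proof has three parts. First, we replace the norm ratio of [7] and [26] by its pointwise version, computed under the true density. We show that on average it is as small as for a localized basis. Second, we show that one moment of this quantity, at the true density alone, suffices for efficient estimation once $n/m$ is large. Third, the same moment controls the error terms in a lower bound of van Trees type [16].

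Throughout, the true density belongs to the family. Thus we determine the estimation term in the tradeoff studied in [26]. We do not prove an oracle inequality with exact constants for misspecified models.

Section II contains the main theorems and their proofs. Section III gives applications to maximum likelihood, to model selection, and to particular bases. The main lemmas are proved in Section IV, and some auxiliary inequalities are collected in the Appendix.

## II. Main Results

The letter $C$ denotes absolute constants, which may change from line to line. The only condition on the family is the following.

*Assumption 1:* The functions $\varphi_1,\dots,\varphi_m$, $m\ge1$, are bounded, and $1,\varphi_1,\dots,\varphi_m$ are linearly independent in $L_2(\mu)$.

Let $V$ be the span of $1,\varphi_1,\dots,\varphi_m$, and let $M=m+1$ be its dimension. The map $\theta\mapsto\beta=\nabla\psi(\theta)$ is a diffeomorphism of $R^m$ onto $\Omega$, the interior of the convex hull of the support of $\varphi$ [9, Theorem 3.6].

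Write $f_\beta$ and $P_\beta$ for the density and distribution with mean $\beta$, and $E_\beta$ for expectation over a sample from $P_\beta$. We drop the subscript when no confusion can arise. We write $Ph=\int h\,dP$ and $\|h\|^2=Ph^2$, and $P_n$ is the empirical distribution. The symbols $\bar E$ and $\bar P$ refer to the experiment in which $\beta$ is uniform on $\Omega$ and the sample is drawn from $P_\beta$.

Let $H$ be the covariance matrix of $\varphi$ under $P_\beta$. The orthogonal projection $\Pi$ of $L_2(P_\beta)$ onto $V$ has kernel

$$K(x,y)=1+(\varphi(x)-\beta)^TH^{-1}(\varphi(y)-\beta).$$

Its diagonal $K(x)=K(x,x)=\sup_{v\in V}v(x)^2/\|v\|^2$ is the squared pointwise norm ratio. We have

$$\int K(x,y)^2dP(x)=K(y),\qquad K(x,y)^2\le K(x)K(y),\qquad PK=M. \tag{3}$$

Define

$$\Lambda(\beta)=P_\beta K^{3/2}/M^{3/2}.$$

This number is at least 1, and it may be unbounded on $\Omega$. Finally, let

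$$g(y)=\frac1n\sum_{i=1}^n(K(X_i,y)-1).$$

Then

$$P[gv]=(P_n-P)v\quad(v\in V),\qquad E_\beta\|g\|^2=m/n. \tag{4}$$

For a prior $\pi$ on $\Omega$, let $a(x)$ be the posterior mean of $\sqrt{f_\beta(x)}$. By the Cauchy–Schwarz inequality, the Bayes estimator for the loss $d_H^2$ is $\hat f_\pi=a^2/\int a^2d\mu$. For the uniform prior it attains

$$r_n=\inf_{\hat f}\bar E\,d_H^2(f_\beta,\hat f),$$

where the infimum is over all density estimators, with values in the family or not.

*Theorem 1:* Under Assumption 1, for all $n\ge1$,

$$1-18\Big(\frac mn\Big)^{1/3}\le\frac{4n}m\,r_n\le1+C\Big(\frac mn\Big)^{1/96}.$$

Theorem 1 combines the next three results. The first says that every basis is localized on average.

*Theorem 2:* Under Assumption 1, for $1/2\le\gamma<1$,

$$(1-\gamma)\,\bar E\,P_\beta K^{1+\gamma}\le(M-\gamma)\,\bar E\,P_\beta K^{\gamma}\le M^{1+\gamma}.$$

In particular, $\bar E\Lambda(\beta)\le2$.

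*Theorem 3:* Under Assumption 1, for every $n\ge1$ and every prior $\pi$ on $\Omega$,

$$\int E_\beta d_H^2(f_\beta,\hat f_\pi)\,d\pi\le\frac m{4n}\Big(1+C\Big(\frac mn\Big)^{1/96}\int\Lambda\,d\pi\Big). \tag{5}$$

Moreover, there is an estimator $\hat f$ such that, for every $\beta\in\Omega$,

$$E_\beta d_H^2(f_\beta,\hat f)\le\frac m{4n}\Big(1+C\Big(\frac mn\Big)^{1/96}\Lambda(\beta)\Big). \tag{6}$$

For the lower bound we use a loss that is smaller than the usual ones. Given an estimator $\hat f$, put

$$s=\frac{\hat f-f_\beta}{\max(\hat f,f_\beta)},\qquad U=P_\beta s^2.$$

By Lemma 4 in the Appendix,

$$U\le\min\{4d_H^2(f_\beta,\hat f),\ 2D(f_\beta\|\hat f),\ 2D(\hat f\|f_\beta)\}. \tag{7}$$

*Theorem 4:* Under Assumption 1, for every $n\ge1$ and every density estimator,

$$\bar EU\ge\frac mn\Big(1-18\Big(\frac mn\Big)^{1/3}\Big), \tag{8}$$

and for $0<\epsilon<1$,

$$\bar P\Big\{U\le(1-\epsilon)\frac mn\Big\}\le\frac C\epsilon\Big(\Big(\frac mn\Big)^{1/3}+\frac1{\sqrt m}\Big). \tag{9}$$

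*Corollary 1:* Consider any sequence of families satisfying Assumption 1 with $m\to\infty$ and $n/m\to\infty$. The Bayes estimator for the uniform prior satisfies

$$\bar E\,\Big|\frac{4n}m\,d_H^2(f_\beta,\hat f)-1\Big|\to0.$$

For any sequence of estimators and any $\epsilon>0$, the fraction of the volume of $\Omega$ on which $E_\beta d_H^2(f_\beta,\hat f)\le(1-\epsilon)m/(4n)$ tends to zero.

*Remarks:*

1) The first inequality of Theorem 2 is an equality for the multinomial, and for that family $\bar E\,P_\beta K^2=\infty$. The same family shows that (2) can fail when $n/m$ stays bounded. See Example 2.

2) Inequality (6) involves no averaging and no condition on densities near $f_\beta$. The estimator in (6) is obtained by a minimax argument and is not explicit.

3) We have not optimized the exponent $1/96$ or the constants. They are not meant for numerical use.

4) At $\gamma=1$, the divergence computed in the proof of Theorem 2 is, up to sign, Abreu's expression for the scalar curvature of a toric metric [1]. Donaldson [14] integrates that expression by parts over a polytope. Taking $\gamma<1$ is what produces a moment bound here.

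The proofs of Theorems 2 and 4 differentiate in the direction from $\beta$ toward $\varphi(y)$. Let $\partial_y=(\varphi(y)-\beta)\cdot\nabla_\beta$. Since $d\theta/d\beta=H^{-1}$,

$$\partial_y\log f_\beta(x)=K(x,y)-1. \tag{10}$$

For a function $u(\beta,y)$, consider the vector field

$$W(\beta)=\int u(\beta,y)(\varphi(y)-\beta)\,dP_\beta(y). \tag{11}$$

In both proofs $u$ is continuously differentiable in $\beta$. Moreover, $u$ and its gradient are bounded uniformly in $y$ on compact subsets of $\Omega$. We may therefore differentiate under the integral, and (10) gives

$$\operatorname{div}W=\int\big[(K(y)-M)u(\beta,y)+\partial_yu(\beta,y)\big]dP(y). \tag{12}$$

Lemma 1 in Section IV controls the integral of $\operatorname{div}W$ over $\Omega$.

*Proof of Theorem 2:* Let $t=(1,\varphi)$ and $G=P[tt^T]$, so that $K(x,y)=t(x)^TG^{-1}t(y)$. By (10), $\partial_yG=\int t(x)t(x)^T(K(x,y)-1)\,dP(x)$. Hence, by (3),

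$$\partial_yK(y)=K(y)-\int K(x,y)^3dP(x).$$

Taking $u=K(y)^\gamma$ in (12), we obtain

$$\operatorname{div}W=PK^{1+\gamma}-(M-\gamma)PK^\gamma-\gamma\iint K(y)^{\gamma-1}K(x,y)^3dP(x)dP(y).$$

By (3) and the weighted arithmetic–geometric mean inequality,

$$K(y)^{\gamma-1}|K(x,y)|\le K(y)^{\gamma-1/2}K(x)^{1/2}\le\Big(1-\frac1{2\gamma}\Big)K(y)^\gamma+\frac1{2\gamma}K(x)^\gamma.$$

Multiply by $K(x,y)^2$ and integrate using (3). The double integral is then at most $PK^{1+\gamma}$, so

$$\operatorname{div}W\ge(1-\gamma)PK^{1+\gamma}-(M-\gamma)PK^\gamma.$$

Jensen's inequality gives $PK^\gamma\le M^\gamma$. Thus Lemma 1a) applies, and $\int_\Omega\operatorname{div}W\,d\beta\le0$. Both inequalities follow. ∎

*Proof of Theorem 3:* Put $\delta=M/n$ and $L=\delta^{-1/96}$. Since $d_H^2\le2$ and $\Lambda\ge1$, we may assume that $\delta$ is smaller than a suitable absolute constant. We may also assume that $\Lambda_\pi=\int\Lambda\,d\pi$ is finite. We use the bounded substitute for the log-likelihood ratio from $\rho$-estimation [4], in the form

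$$F(t)=4\tanh(t/4).$$

Draw $\beta$ from $\pi$ and the sample from $P_\beta$. Then draw $\beta'$ from the posterior, independently of $\beta$ given the sample. Let $E_\pi$ denote the joint expectation. Write $f,f'$ for the two densities and $P,P'$ for the two distributions. Put $d=d_H(f,f')$ and $v=\log(f'/f)\in V$.

Since $F(v)=4(\sqrt{f'}-\sqrt f)/(\sqrt{f'}+\sqrt f)$,

$$(P'-P)F(v)=4d^2,\qquad PF(v)^2\le16d^2,\qquad P'F(v)^2\le16d^2. \tag{13}$$

Let

$$b=E_\pi\int(a-\sqrt f)^2d\mu=\tfrac12E_\pi d^2$$

be the expected posterior variance of $\sqrt f$. Exchanging $\beta$ and $\beta'$ preserves the joint law and changes the sign of $v$. Hence $E_\pi P_nF(v)=0$ and $E_\pi P'F(v)=-E_\pi PF(v)$. With (13), this gives the identity

$$4b=E_\pi(P_n-P)F(v). \tag{14}$$

We first bound $d$ roughly. Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold both for $P$ and for $P'$. The sample has the same joint law with $\beta'$ as with $\beta$, so $\mathcal E$ fails with probability at most $2\delta^4$. On $\mathcal E$, (13) and Lemma 2 give $4d^2\le2d^2+L\delta/8$. Consequently,

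$$d^2\le L\delta/16\quad\text{and}\quad PF(v)^2\le L\delta\qquad\text{on }\mathcal E. \tag{15}$$

In particular, $E_\pi d^2\le CL\delta$ and $E_\pi d^4\le CL^2\delta^2$.

Next we linearize (14). Let $\bar g$ be $g$ clipped to $[-2L^{-2},2L^{-2}]$, and let

$$\Delta=(P_n-P)F(v)-P[\bar gF(v)].$$

We split $E_\pi|\Delta|$ into three parts.

- On $\mathcal E\cap\{\Lambda(\beta)\le L^2\}$, Lemma 3 and (15) bound the contribution by $C\delta/L$.
- On $\mathcal E\cap\{\Lambda(\beta)>L^2\}$, Lemma 2 and (15) give $|\Delta|\le L\delta+\|g\|\sqrt{L\delta}$. Given $\beta$, this bound has mean at most $2L\delta$. Since $\pi\{\Lambda>L^2\}\le\Lambda_\pi/L^2$, the contribution is at most $2\Lambda_\pi\delta/L$.
- Outside $\mathcal E$, we have $|\Delta|\le16$, and the contribution is at most $32\delta^4$.

Thus

$$E_\pi|\Delta|\le C\Lambda_\pi\delta/L. \tag{16}$$

Let $z=\sqrt{f'/f}-1$. Then $Pz^2=d^2$ and $F(v)=4z/(2+z)$, so $|F(v)-2z|\le2z^2$. Given $\beta$ and the sample, the mean of $z$ is $a/\sqrt f-1$. Averaging over $\beta'$ first and then using Cauchy–Schwarz and (4), we get

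$$E_\pi P[\bar gF(v)]\le2E_\pi P\big[\bar g\,(a/\sqrt f-1)\big]+4L^{-2}E_\pi d^2\le2\sqrt{bm/n}+C\delta/L.$$

Now $2\sqrt{bm/n}\le2b+m/(2n)$. From (14) and (16),

$$b\le\frac m{4n}+C\Lambda_\pi\frac\delta L.$$

It remains to normalize $a$. The posterior variance is $\nu=1-\int a^2d\mu$. The posterior expected loss of $\hat f_\pi$ is

$$2-2\sqrt{1-\nu}\le\nu+\nu^2. \tag{17}$$

Here $E_\pi\nu=b$ and $E_\pi\nu^2\le E_\pi d^4/4\le C\delta/L$. Since $\delta\le2m/n$, this proves (5).

For (6), let $c(\beta)$ denote its right side. Let $\mathcal A$ be the set of nonnegative $\alpha\in L_2(\mu^n\times\mu)$ with $\int\alpha(x^n,y)^2d\mu(y)\le1$ for almost every $x^n$. This set is convex and weakly compact. Each map

$$R_\beta(\alpha)=2-2E_\beta\int\alpha(X^n,y)\sqrt{f_\beta(y)}\,d\mu(y)$$

is affine and weakly continuous.

Fix finitely many $\beta_j$. The vectors $(R_{\beta_j}(\alpha)-c(\beta_j))_j$, $\alpha\in\mathcal A$, form a compact convex set. If this set missed the nonpositive orthant, a separating hyperplane would give a prior on the $\beta_j$ that violates (5). By compactness, therefore, some $\alpha\in\mathcal A$ has $R_\beta(\alpha)\le c(\beta)$ for all $\beta$.

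Rescale $\alpha(x^n,\cdot)$ to unit norm, replacing it by 1 if it vanishes. This does not increase any $R_\beta$, and $\hat f=\alpha^2$ satisfies (6). ∎

*Proof of Theorem 4:* Let $\omega:[0,\infty)\to[0,1]$ be continuously differentiable. In (11) take

$$u(\beta,y)=E_\beta[\omega(U)s(y)].$$

As a function of $\log f_\beta(x)$, the quantity $s(x)$ is continuously differentiable with derivative $-(1-|s(x)|)$. By (10),

$$\partial_ys(y)=-(1-|s(y)|)(K(y)-1),$$

$$\partial_yU=\int(K(x,y)-1)\big[s^2-2s(1-|s|)\big](x)\,dP(x).$$

The bracket is at most $2|s|$ in absolute value, and $K(x,y)-1$ is the kernel of an orthogonal projection. Hence $|\int s(y)\,\partial_yU\,dP(y)|\le2U$.

Applying $\partial_y$ to the log-likelihood of the sample gives $ng(y)$. So (12) becomes

$$\operatorname{div}W=E_\beta\Big\{\omega(U)\,P\big[s(ng+K-M)-(1-|s|)(K-1)\big]+\omega'(U)\int s(y)\,\partial_yU\,dP(y)\Big\}.$$

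This is bounded on $\Omega$ by (3) and (4), so its integral is zero by Lemma 1b). Since $P(K-1)=m$,

$$m\,\bar E\omega(U)\le n\,\bar E\big[\omega(U)\sqrt U\,\|g\|\big]+\bar E\big[\omega(U)P(|s|(2K+M))\big]+2\bar E[U|\omega'(U)|].$$

By Theorem 2, $(\bar EP(2K+M)^{3/2})^{2/3}\le(2^{5/3}+1)M\le9m$. Hölder's inequality and $|s|\le1$ now give

$$m\,\bar E\omega(U)\le n\,\bar E\big[\omega(U)\sqrt U\,\|g\|\big]+9m\big(\bar E[\omega(U)U]\big)^{1/3}+2\bar E[U|\omega'(U)|]. \tag{18}$$

With $\omega\equiv1$, (4) and (18) yield $1\le(n\bar EU/m)^{1/2}+9(\bar EU)^{1/3}$. If $\bar EU\le m/n$, this implies (8). Otherwise (8) is trivial.

For (9), choose $\omega$ equal to 1 on $[0,(1-\epsilon)m/n]$ and equal to 0 beyond $(1-\epsilon/2)m/n$, with $|\omega'|\le3n/(\epsilon m)$. Let $Q=n\|g\|^2/m$. Then $U|\omega'(U)|\le3/\epsilon$, and

$$n\,\omega(U)\sqrt U\,\|g\|\le(1-\epsilon/4)\,m\,\omega(U)\sqrt Q\le(1-\epsilon/4)\,m\,\omega(U)+m|Q-1|.$$

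Therefore (18) gives

$$\frac\epsilon4\,\bar E\omega(U)\le\bar E|Q-1|+9\Big(\frac mn\Big)^{1/3}+\frac6{\epsilon m}.$$

We may assume $\epsilon\sqrt m\ge1$, since (9) is trivial otherwise. Lemma 5 bounds $\bar E|Q-1|$ and completes the proof. ∎

*Proof of Theorem 1 and Corollary 1:* The upper bound in Theorem 1 follows from (5) and Theorem 2. The lower bound follows from (7) and (8).

For the corollary, let $Y=4n\,d_H^2(f_\beta,\hat f)/m$. By (7) and (9), $\bar E(1-Y)_+\to0$ for any sequence of estimators. For the Bayes estimator $\bar EY\to1$, so $\bar E|Y-1|\to0$. For any estimator, $E_\beta Y\le1-\epsilon$ implies $E_\beta(1-Y)_+\ge\epsilon$. Markov's inequality gives the second assertion. ∎

## III. Applications

### A. Maximum Likelihood and AIC

The estimators of Section II need not belong to the family. With more observations, maximum likelihood attains the same constant.

*Theorem 5:* Consider any sequence of families satisfying Assumption 1 with $m\to\infty$ and $m^2\log n/n\to0$. With $\bar P$-probability tending to one, the maximum-likelihood estimator $\hat f$ exists in (1). Each of

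$$\frac{4n}m\,d_H^2(f_\beta,\hat f),\qquad\frac{2n}m\,D(f_\beta\|\hat f),\qquad\frac2m\sum_{i=1}^n\log\frac{\hat f(X_i)}{f_\beta(X_i)}$$

tends to 1 in $\bar P$-probability.

To see the connection with AIC, write the excess of the maximized log-likelihood over its population counterpart as

$$n(P_n-P)\log\hat f=n(P_n-P)\log f_\beta+\sum_{i=1}^n\log\frac{\hat f(X_i)}{f_\beta(X_i)}+nD(f_\beta\|\hat f).$$

The first term on the right has mean zero and does not involve the fit. By Theorem 5, the other two add up to $m(1+o(1))$ in probability. This is Akaike's correction.

*Proof of Theorem 5:* We construct a small bounded perturbation of $f_\beta$ that has the empirical moments. Let $\kappa=M^2\log n/n$, $\eta=\kappa^{1/5}$, and $T=\{K\le n\}$. Theorem 2 with $\gamma=1-1/\log n$ gives

$$\bar EP[K1_{T^c}]\le e\kappa,\qquad\bar EP(T^c)\le e\kappa/n,\qquad\bar EP[K^21_T]\le e\kappa n.$$

Let $\mathcal E$ be the event that $P[K1_{T^c}]\le1/2$ and all $X_i$ lie in $T$. Its probability is at least $1-3e\kappa$.

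On $\mathcal E$ we have $ng(y)=\sum_i\zeta_i$, where $\zeta_i=(K(X_i,y)-1)1_T(X_i)$. If $\beta$ satisfies $P[K1_{T^c}]\le1/2$, then

$$E_\beta\zeta_i^2\le K(y),\qquad\zeta_i^2\le nK(y),\qquad(E_\beta\zeta_i)^2\le K(y)P(T^c)\le K(y)/n.$$

Expanding the fourth power gives $E_\beta(\sum_i\zeta_i)^4\le15n^2K(y)^2$.

Let $t=\|g1_{\{|g|>\eta\}}\|$. Use the fourth moment for $y\in T$, and $E_\beta g(y)^2\le K(y)/n$ for $y\notin T$. This gives $\bar E[t^21_{\mathcal E}]\le16e\kappa/(n\eta^2)$. Hence, with probability tending to one, $\mathcal E$ holds and $2t\sqrt n\le\eta$. We work on this event, with $\eta<1/4$.

For $v\in V$ we have $P[v^21_T]\ge\|v\|^2/2$. So there is $h\in V$ with $\|h\|\le2t$ such that

$$P[hv1_T]=P[gv1_{\{|g|>\eta\}}]\qquad(v\in V).$$

On $T$ we have $|h|\le2t\sqrt n\le\eta$. The function $q=g1_{\{|g|\le\eta\}}+h1_T$ therefore satisfies

$$|q|\le2\eta,\qquad\|q\|\le\|g\|+\eta/\sqrt n,\qquad P[qv]=(P_n-P)v\quad(v\in V).$$

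Thus $(1+q)f_\beta$ is a positive density under which $\varphi$ has mean $P_n\varphi$. By linear independence, this mean lies on no supporting hyperplane of $\Omega$. So it belongs to $\Omega$, and $\hat f=f_{P_n\varphi}$ is the maximum-likelihood estimator.

Let $r=\log(\hat f/f_\beta)\in V$ and $J=D(f_\beta\|\hat f)+D(\hat f\|f_\beta)$. Because $\hat f$ matches the empirical moments, $J=P[(e^r-1)r]=P[qr]$. By Lemma 4,

$$J=P\big[(2q-(e^r-1))\,r\big]\le\frac{\|q\|^2}{1-4\eta}.$$

Lemma 5 now gives $nJ/m\le1+o(1)$ in probability.

Set $\hat f=1$ when the maximum is not attained. By (7) and (9), each of the two relative entropies in $J$ is at least $(1-o(1))m/(2n)$ in probability. Each is therefore asymptotic to $m/(2n)$. Finally, $\sum_ir(X_i)=nD(\hat f\|f_\beta)$, and $U\le4d_H^2(f_\beta,\hat f)\le J$ by Lemma 4. ∎

### B. Lists of Models

Theorem 4 applies to estimators that select among models or mix them. Suppose a list contains full families (1), indexed by $k$, that satisfy Assumption 1. Let them have dimensions $m_k$ and complexities $C_k$. Suppose some procedure satisfies, for every $f$ and some constant $A$, a bound of the resolvability type

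$$Ed_H^2(f,\hat f)\le\inf_k\Big\{A\inf_\theta D(f\|f_{k,\theta})+\frac{\lambda_km_k+\nu C_k}n\Big\}.$$

Average this bound over model $k$ and apply Theorem 1. It follows that

$$\lambda_k+\frac{\nu C_k}{m_k}\ge\frac14\Big(1-18\Big(\frac{m_k}n\Big)^{1/3}\Big).$$

So when $n/m_k$ is large, no choice of bounded basis makes a parameter appreciably cheaper than $1/(4n)$. Subset selection can give large gains at sparse densities [26, Sec. III-D]. By Corollary 1, when $m_k\to\infty$ and $n/m_k\to\infty$, it gains a constant factor only on a vanishing fraction of the complete model.

### C. Particular Bases

*Example 1: Polynomial and trigonometric families.* Let $\mu$ be Lebesgue measure on $[0,1]$, and let $K_0$ be the function $K$ for the uniform density. For trigonometric polynomials of a given degree, $K_0=M$.

For algebraic polynomials of degree $m$, the maximum of $K_0$ is $M^2$, and the bounds in [7] and [26] use this maximum. However, Bernstein's inequality for Legendre polynomials [23, Theorem 7.3.3] gives $K_0(x)\le M/\sqrt{x(1-x)}$. Thus $\int K_0^{3/2}d\mu\le8M^{3/2}$ for both bases.

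If $|\log f_\beta|\le A$, then $K\le e^AK_0$, and so $\Lambda(\beta)\le8e^{5A/2}$. At every such member of the family, the estimator in (6) satisfies

$$E_\beta d_H^2(f_\beta,\hat f)\le\frac m{4n}\Big(1+Ce^{5A/2}\Big(\frac mn\Big)^{1/96}\Big).$$

The estimator does not depend on $A$. The leading term has no logarithmic factor and no dependence on $A$. For fixed $A$, the correction vanishes whenever $m=o(n)$.

*Example 2: The multinomial.* Take $M$ cells with probabilities $p_i$. Then $K=1/p_i$ on cell $i$, and under the uniform prior $p_i$ has the Beta$(1,m)$ distribution. Hence

$$\frac{\bar EPK^{1+\gamma}}{\bar EPK^\gamma}=\frac{\bar Ep_1^{-\gamma}}{\bar Ep_1^{1-\gamma}}=\frac{M-\gamma}{1-\gamma}.$$

This is equality in the first inequality of Theorem 2. Also $\bar EPK^2=M\bar Ep_1^{-1}=\infty$.

The posterior is Dirichlet, with parameters $\alpha_i\ge1$ that sum to $n+M$. The inequalities $x-1/4\le\Gamma(x+1/2)^2/\Gamma(x)^2\le x$ for $x\ge1$ [25] show that the squared posterior mean of $\sqrt{p_i}$ is at least $(\alpha_i-1/4)/(n+M)$. So the posterior variance in (17) is at most $M/(4(n+M))$, and

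$$r_n\le\frac M{4n+3M}.$$

If $m\to\infty$ with $n/m$ bounded, then $\limsup4nr_n/m<1$. The condition $n/m\to\infty$ in (2) is therefore needed.

Under $\bar P$, all vectors of counts are equally likely. The maximum-likelihood estimator exists in (1) exactly when no cell is empty. For $n>m$ this has probability $\prod_{j=1}^m(n-j)/(n+j)$, which tends to one only if $m^2/n\to0$. Thus the growth condition for existence in Theorem 5 is sharp up to the logarithm. We do not determine the sample size at which maximum likelihood over the closure of a general family becomes efficient.

*Example 3: Log-linear models on finite sets.* Here Assumption 1 holds once redundant statistics are removed. Theorem 1 covers contingency tables with structural zeros, Potts models, and exponential random graph models. For the Ising model with external field on any graph with $d$ vertices and $e$ edges, it gives $r_n=(1+o(1))(d+e)/(4n)$ as $n/(d+e)\to\infty$. No condition on the degrees or on the strength of the interactions is required.

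## IV. Proofs of the Main Lemmas

*Lemma 1:* Let $W$ be given by (11) and be continuously differentiable on $\Omega$.

a) If $u\ge0$, $\sup_\beta P_\beta u<\infty$, and $\operatorname{div}W$ is bounded below, then $\int_\Omega\operatorname{div}W\,d\beta\le0$.

b) If $u$ and $\operatorname{div}W$ are bounded, then $\int_\Omega\operatorname{div}W\,d\beta=0$.

*Proof of Lemma 1:* Translate $\varphi$ so that $0\in\Omega$, and let $N(\beta)=\inf\{t>0:\beta\in t\Omega\}$. This function is convex and Lipschitz. At almost every $\beta$ we have $\nabla N(\beta)\cdot\beta=N(\beta)$, and $\nabla N(\beta)\cdot t\le1$ for all $t$ in the closure of $\Omega$. Since $\varphi(y)$ lies in that closure for almost every $y$, in case a) we obtain

$$\nabla N\cdot W\le(1-N)P_\beta u.$$

The cutoff $\chi_\epsilon=\min\{1,((1-N)/\epsilon-1)_+\}$ is Lipschitz with compact support in $\Omega$. Let $S_\epsilon=\{\epsilon<1-N<2\epsilon\}$. Integration by parts gives

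$$\int\chi_\epsilon\operatorname{div}W\,d\beta=\frac1\epsilon\int_{S_\epsilon}\nabla N\cdot W\,d\beta\le2\operatorname{vol}(S_\epsilon)\sup_\beta P_\beta u.$$

The right side tends to zero with $\epsilon$, and Fatou's lemma proves a).

Adding a constant to $u$ does not change $W$. So b) follows by applying a) to $\sup|u|+u$ and to $\sup|u|-u$. ∎

In the next two lemmas, $P=P_\beta$ is fixed and the sample is drawn from $P$. As before, $F(t)=4\tanh(t/4)$, $\delta=M/n$, and $L=\delta^{-1/96}$. We assume that $\delta$ is below a sufficiently small absolute constant. We use the following standard facts.

*Fact 1* (Vapnik and Chervonenkis; see [8, Theorem 5.1], combined with Sauer's lemma): For a class of sets of VC dimension at most $M$, a sample of size $N\ge M$, and $\lambda>0$,

$$\Pr\Big\{\sup_A\big(\sqrt{P_N(A)}-\sqrt{P(A)}\big)^2>\lambda\Big\}\le8(2eN/M)^Me^{-N\lambda/4}.$$

This applies to the sets $\{v>0\}$, $v\in V$, and to their intersections with a fixed set.

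*Fact 2* [24, Theorem 2.6.7 and Lemmas 2.6.15, 2.6.18]: Let $R$ be a linear space of functions of dimension $d\ge1$, and let $0<\epsilon<1$. In $L_2$ of any probability measure, the class $\{F(h):h\in R\}$ can be covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon$.

We also use symmetrization and Dudley's entropy bound [24, Lemma 2.3.1 and Corollary 2.2.8].

Lemma 2 is a rough bound of a familiar kind; compare [4] and [12].

*Lemma 2:* With probability at least $1-\delta^4$, for all $v\in V$,

$$|(P_n-P)F(v)|\le\frac{PF(v)^2+L\delta}{16},\qquad P_nF(v)^2\le2PF(v)^2+L\delta.$$

*Proof of Lemma 2:* Apply Fact 1 with $\lambda=\sqrt L\,\delta$. The exceptional probability is at most $8(2e\delta^{-1}e^{-\sqrt L/4})^M\le\delta^4$. Outside the exceptional event, every set $A=\{v>0\}$ satisfies $P_n(A)\le2P(A)+2\lambda$. It also satisfies, for all $t>0$,

$$|P_n(A)-P(A)|\le2\sqrt{\lambda P(A)}+\lambda\le tP(A)/8+8\lambda/t+\lambda.$$

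Since $V$ contains the constants, the sets $\{\pm F(v)>t\}$ are of this form.

Integrate the second bound over $\delta<t<4$, and use the trivial bound for $t\le\delta$. This gives $|(P_n-P)F(v)|\le PF(v)^2/16+C\lambda\log L$. Integrating the first bound against $2t\,dt$ gives $P_nF(v)^2\le2PF(v)^2+64\lambda$. Both claims follow for large $L$. ∎

The next lemma is the main step toward the exact constant. It says that the empirical process of $F(v)$ is linear up to an error of smaller order than $m/n$. A direct entropy bound cannot give this, since the class itself has dimension $M$. There is also no control of $\|v\|$, because $v$ may be enormous on a small set.

We show that the nonlinear part of $F(v)$ comes from one of $e^{o(M)}$ subspaces of dimension $o(M)$. The use of a subsample that nearly avoids the exceptional points is related to the method of Clarkson and Shor [11]. The greedy step is a form of the perceptron argument [19].

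*Lemma 3:* Suppose $\Lambda(\beta)\le L^2$. Let $\mathcal V=\{v\in V:PF(v)^2\le L\delta\}$ and $\eta=L^{-2}$. Let $\bar g$ be $g$ clipped to $[-2\eta,2\eta]$. Then

$$E\sup_{v\in\mathcal V}\big|(P_n-P)F(v)-P[\bar gF(v)]\big|\le C\delta/L.$$

*Proof of Lemma 3:* The proof has five steps.

*1) Empirical Gram operators.* Put $B=nL^{-24}=ML^{72}$ and $T=\{K\le B\}$. The hypothesis $PK^{3/2}\le L^2M^{3/2}$ gives

$$P(T^c)\le\delta L^{-10},\qquad P[K1_{T^c}]\le ML^{-34}. \tag{19}$$

Give $V$ the inner product of $L_2(P)$. Let $\Phi_x$ be the positive rank-one operator on $V$ with $\langle v,\Phi_xv\rangle=v(x)^2$. It has trace $K(x)$, and $\int\Phi_x\,dP(x)=I$. Write $|\cdot|_1$ for the trace norm.

Divide $\{1,\dots,n\}$ into $\ell=\lceil L^5\rceil$ fixed blocks $J$, each of size at least $n/(2\ell)$. Define

$$G_J=\frac1{|J|}\sum_{i\in J}\Phi_{X_i}1_T(X_i),\qquad\hat G=\frac1n\sum_{i=1}^n\Phi_{X_i}.$$

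The trace norm is at most $\sqrt M$ times the Hilbert–Schmidt norm, and $P[K^21_T]\le BM$. Hence

$$E|G_J-I|_1\le P[K1_{T^c}]+M\sqrt{B/|J|}\le CML^{-19/2}.$$

The random number

$$\tau=L^{-4}+\frac1M\Big(\sum_J|G_J-I|_1+P_n[K1_{T^c}]\Big)$$

therefore satisfies

$$E\tau\le CL^{-4},\qquad|\hat G-I|_1\le\tau M. \tag{20}$$

Let $R_0$ be the span of the eigenvectors of $\hat G$ with eigenvalue greater than 2. Then $\dim R_0\le\tau M$, and the trace of $\hat G$ on $R_0$ is at most $2\tau M$. Also

$$P_nw^2\le2\|w\|^2\qquad\text{for }w\in V,\ w\perp R_0. \tag{21}$$

*2) Symmetrization.* Let $\sigma_i$ be independent random signs, and let $E_\sigma$ denote expectation over them. Define

$$g^\sigma=\frac1n\sum_i\sigma_iK(X_i,\cdot),\qquad Z(h)=\frac1n\sum_i\sigma_ih(X_i)-P[g^\sigma h].$$

Then $Z(h)=n^{-1}\sum_i\sigma_i(h-\Pi h)(X_i)$, so $Z$ vanishes on $V$. Also $E\|g^\sigma\|^2=\delta$.

Write $g^\sigma=g_0+g_1$, where $g_0$ is the projection of $g^\sigma$ on $R_0$. By Step 1,

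$$E_\sigma\|g_0\|^2\le2\tau\delta,\qquad E_\sigma g_1(y)^2\le2K(y)/n,\qquad E_\sigma g_1(y)^4\le12K(y)^2/n^2. \tag{22}$$

Pointwise,

$$(|g^\sigma|-\eta)_+^2\le2g_0^2+2g_1^21_{T^c}+2\eta^{-2}g_1^41_T.$$

So (19), (20), and (22) give

$$E\|(|g^\sigma|-\eta)_+\|^2\le C\delta L^{-4}. \tag{23}$$

Since $g(y)=(P_n-P)K(\cdot,y)$, we may symmetrize at each $y$ with the convex function $(|t|-2\eta)_+^2$. Together with (23), this yields $E\|g-\bar g\|^2\le C\delta L^{-4}$. Replacing $\bar g$ by $g$ in the lemma thus costs at most $C\delta/L$.

By (4), $(P_n-P)h-P[gh]=(P_n-P)(h-\Pi h)$. By symmetrization again, it is enough to prove

$$E\sup_{v\in\mathcal V}|Z(F(v))|\le C\delta/L. \tag{24}$$

Always $|Z(F(v))|\le4+4\|g^\sigma\|$. Hence the exceptional event of Lemma 2 contributes at most $C\delta^2$ to (24). From now on we consider samples outside that event. For these, $P_nF(v)^2\le3L\delta$ on $\mathcal V$.

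*3) A decomposition of $v$.* Apply Fact 1 with $N=\lceil M\delta^{-3}\rceil$ and $\lambda=\delta^2$ to the sets $\{v>0\}\cap T$. The probability bound is less than 1. So there is a fixed set of at most $N$ points of $T$ that meets every such set of probability greater than $\delta^2$. Let $\mathcal N$ consist of these points and the sample points in $T$. Then $|\mathcal N|\le3M\delta^{-3}$.

Fix $v\in\mathcal V$. Since $F(t)^2\ge\frac34\min(t^2,1)$, we have $\sum_i\min(v(X_i)^2,1)\le4LM$. Some block $J$ therefore satisfies

$$\sum_{i\in J}\min(v(X_i)^2,1)\le4LM/\ell.$$

Let $J_0=\{i\in J:|v(X_i)|>1\}$, so that $|J_0|\le4LM/\ell\le4ML^{-4}$. Let $G'$ be $G_J$ with the terms in $J_0$ deleted. Then

$$\langle v,G'v\rangle\le8L\delta,\qquad|G_J-G'|_1\le B|J_0|/|J|\le8ML^{-23}\le\tau M.$$

Thus $|G'-I|_1\le2\tau M$. Let $R_1$ be the span of the eigenvectors of $G'$ with eigenvalue less than $1/2$. Its dimension is at most $4\tau M$, and the squared distance from $v$ to $R_1$ is at most $16L\delta$.

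Start with $R=R_0+R_1$, and let $w$ be the component of $v$ orthogonal to $R$. If $|w(y)|>\eta$ for some $y\in\mathcal N$, add $K(y,\cdot)$ to $R$ and recompute $w$. This lowers $\|w\|^2$ by at least $w(y)^2/K(y)\ge\eta^2/B$. The procedure therefore stops after at most $16L\delta B/\eta^2\le ML^{-4}$ steps.

At the end, $v=h+w$ with $h\in R$ and $\dim R\le6\tau M$. By construction and (21),

$$\|w\|^2\le16L\delta,\qquad P_nw^2\le32L\delta,\qquad|w|\le\eta\ \text{ on }\mathcal N. \tag{25}$$

The choice of $\mathcal N$ and (19) also give

$$P\{|w|>\eta\}\le2\delta^2+P(T^c)\le\delta. \tag{26}$$

None of this depends on the signs.

Given the sample, $R$ is determined by $J$, $J_0$, and the points selected from $\mathcal N$. A set of size $N'$ has at most $(eN'/t)^t$ subsets of size at most $t$, for $0<t\le N'$. So the logarithm of the number of possible spaces $R$ is at most

$$\log\ell+CML^{-4}\log L. \tag{27}$$

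Put $\rho=F(v)-F(h)-w$. Since $Z(w)=0$,

$$Z(F(v))=Z(F(h))+Z(\rho).$$

*4) The term $Z(F(h))$.* If $\tau M<1/6$, then $R=\{0\}$ and $h=0$ for every $v$. Suppose therefore that $\tau M\ge1/6$. Then (27) is at most $C\tau M\log L$.

Because $|F(h)|\le|F(v)|+|w|$, all the functions $F(h)$ have norm at most $C\sqrt{L\delta}$ in $L_2((P+P_n)/2)$. By Fact 2, their metric entropy at radius $\epsilon$ in this space is at most $C\tau M\log(L/\epsilon)$.

Let $\Pi_1$ be the projection on the orthogonal complement of $R_0$ in $V$. For any bounded function $u$,

$$Z(u)=\frac1n\sum_i\sigma_i(u-\Pi_1u)(X_i)-P[g_0u].$$

By (21), the first term is a sub-Gaussian process for $C/\sqrt n$ times the metric of $L_2((P+P_n)/2)$. Apply Dudley's bound to it. Apply Cauchy–Schwarz and (22) to the second term. Together they give

$$E_\sigma\sup_{v\in\mathcal V}|Z(F(h))|\le C\delta\sqrt{\tau L\log L}.$$

By (20), the expectation of the right side is at most $C\delta/L$.

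*5) The term $Z(\rho)$.* Since $F'=1-F^2/16$, we have $\rho=-\frac1{16}\int_{v-w}^vF(t)^2dt$. Hence

$$|\rho|\le|w|,\qquad|\rho|\le|w|\,(F(v)^2+w^2)/8. \tag{28}$$

Consider first the sum $n^{-1}\sum_i\sigma_i\rho(X_i)$. By (25) and (28), the sample points in $T$ contribute at most $C\eta L\delta=C\delta/L$.

At the other sample points, the part $F(v)-F(h)$ contributes at most $8P_n(T^c)$. Its mean is at most $8\delta L^{-10}$ by (19). The part $w$ contributes at most

$$\|w\|\,\Big\|\frac1n\sum_i\sigma_i1_{T^c}(X_i)K(X_i,\cdot)\Big\|.$$

The first factor is at most $4\sqrt{L\delta}$. The second does not depend on $v$, and its mean square is $P[K1_{T^c}]/n\le\delta L^{-34}$.

It remains to bound $P[g^\sigma\rho]$. By (28), $\|\rho1_{\{|w|\le\eta\}}\|\le C\eta\sqrt{L\delta}$. So the set $\{|w|\le\eta\}$ contributes at most $C\eta\sqrt{L\delta}\,\|g^\sigma\|$. By (26) and (28), the set $\{|w|>\eta\}$ contributes at most

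$$\|w\|\,\|g^\sigma1_{\{|w|>\eta\}}\|\le4\sqrt{L\delta}\,\Big(\eta\sqrt\delta+\|(|g^\sigma|-\eta)_+\|\Big).$$

These bounds do not depend on $v$. Their means are at most $C\delta/L$, by $E\|g^\sigma\|^2=\delta$ and (23). This proves (24) and the lemma. ∎

## Appendix

*Lemma 4:* For $t\ge0$, let $s=(t-1)/\max(t,1)$. Then

$$s^2\le4(\sqrt t-1)^2\le(t-1)\log t,$$

$$s^2\le2(t-1-\log t),\qquad s^2\le2(t\log t-t+1).$$

If $t>0$ and $|q|\le c<1/2$, then $(2q-(t-1))\log t\le q^2/(1-2c)$.

*Proof of Lemma 4:* The case $t=0$ is immediate, so let $t>0$. The first inequality follows from $\sqrt t+1\le2\max(t,1)$. The second is the Cauchy–Schwarz inequality for $\int_1^tu^{-1/2}du$. The next two follow from Taylor's theorem at $t=1$, since the second derivatives of $t-1-\log t$ and $t\log t-t+1$ are $1/t^2$ and $1/t$.

For the last inequality, put $w=t-1$ and write the left side as $w(2q-w)\cdot\log(1+w)/w$. It is nonpositive unless $|w|<2c$. In that case $w(2q-w)\le q^2$ and $0<\log(1+w)/w\le1/(1-2c)$. ∎

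*Lemma 5:* Under Assumption 1, the quantity $Q=n\|g\|^2/m$ satisfies

$$\bar E|Q-1|\le Cn^{-1/3}+\sqrt{2/m}.$$

*Proof of Lemma 5:* We have

$$nm(Q-1)=\sum_i(K(X_i)-M)+\sum_{i\ne j}(K(X_i,X_j)-1).$$

Given $\beta$, the second sum has mean zero and variance $2n(n-1)m$.

For independent centered variables, $E|\sum_iY_i|^{3/2}\le2\sum_iE|Y_i|^{3/2}$ [3]. Apply this to the first sum given $\beta$, and then average using Theorem 2. Its absolute moment of order $3/2$ is at most $Cnm^{3/2}$, so its mean absolute value is at most $Cn^{2/3}m$. Dividing by $nm$ proves the claim. ∎
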